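\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Ubf}{\mathbf U}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\He}{\mathbf{He}}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}

\title{A Short Proof of a Corrected Stability Criterion for Encrypted Observer-based Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability criterion of Nguyen, Nguyen, Lee and Ahn for a linear continuous-time plant under periodically sampled, encrypted observer-based control with exact decryption. The criterion consists of linear matrix inequalities (LMIs) and conditions on the quantization gains. We first show that, over one sampling period, rounding the controller matrices acts like a small constant input. We then evaluate the LMIs on explicit vectors built from the resulting trajectory. One integration shows that the sample-to-sample map is a contraction, and both stability statements follow from a scalar recursion. The proof uses no matrix-logarithm estimate, $\mathcal S$-procedure or Schur complement. Two slips in the printed criterion are corrected: one LMI block lacks two terms, and one coefficient in an error bound is too small. An example shows that the criterion is false as printed.
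\end{abstract}

\section{Introduction}
Homomorphic encryption lets a remote computer evaluate a feedback law without seeing its signals or parameters \cite{KF}. Since the computation is over the integers, both must be rounded, and rounding can destroy stability. For discrete-time state feedback, Kishida \cite{Kishida} first makes the loop with the rounded gain Schur stable and then treats the rounding of the signals. Park and Kogiso \cite{PK} follow the same order and also account for encryption noise.

Continuous-time plants with an encrypted observer were treated by Nguyen, Nguyen, Lee and Ahn \cite{NNLA}. Their main result \cite[Theorem 3]{NNLA} certifies a sampling period and quantization gains through LMIs. Its proof bounds the perturbation of a matrix logarithm and differentiates a discontinuous Lyapunov functional along the uncertain, disturbed system. It then applies a free-matrix integral inequality, an $\mathcal S$-procedure lemma, a Schur complement, and one auxiliary theorem for each conclusion. We know of no other proof.

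Several existing ideas help to shorten this argument. Seuret \cite{Seuret} and Briat and Seuret \cite{BS} showed that functionals of this type are a way of proving a discrete-time Lyapunov inequality. Seuret and Gouaisbaut obtained their Wirtinger-based inequality \cite{SG13} as a case of Bessel's inequality \cite{SG15}, and Gyurkovics \cite{Gy} showed that its free-matrix version is equivalent to it. Evaluating an LMI on chosen vectors is weak semidefinite duality; see \cite{BV} for its use in control. Our final recursion is the usual one for discrete-time input-to-state stability \cite{JW}. We borrow these ideas, together with the order of argument in \cite{Kishida}, and prove what we use.

This paper makes three contributions.
\begin{itemize}
\item[1)] We represent the rounding of the matrices by a constant input to the nominal system. A triangle inequality then replaces the power series estimates of \cite[Lemma 3]{NNLA}.
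\item[2)] We derive a contraction from the LMIs by one substitution, in which the disturbance does not appear. Both conclusions follow, and asymptotic stability needs only that the signal quantization gain tend to infinity.
\item[3)] We correct two formulas in the statement, as detailed in Remark \ref{rem:corr}, and give a counterexample to the printed version. The example is not part of the proof.
\end{itemize}

\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and put $\|v\|_R^2=v^\top Rv$ and $\He\{X\}=X+X^\top$. A tuple $(v_1,\dots,v_j)$ of vectors is a stacked column. The symbols $\succ$ and $\succeq$ refer to the semidefinite order, and $\ast$ marks a block determined by symmetry.

\section{Preliminaries}

\subsection{Quantization}
For $\Theta>0$, let $Q_\Theta$ round every entry to a nearest multiple of $1/\Theta$. For $X\in\Rbb^{i\times j}$,
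\begin{equation}
\|Q_\Theta(X)-X\|\le\min\Big\{\frac{\sqrt{ij}}{2\Theta},\ \|X\|\Big\}, \label{round}
\end{equation}
where the second bound holds because $0$ is such a multiple. We denote a rounded quantity by $\bar X$ and its error by $\tilde X=\bar X-X$.

\subsection{Sampled-data observer-based controller}
The plant is $\dot x=Ax+Bu$, $y=Cx$, with $x\in\Rbb^n$, $u\in\Rbb^m$ and $y\in\Rbb^r$. It is sampled at $t_k=kh$, and a subscript $k$ on a signal denotes its value at $t_k$. Given a feedback gain $K$ and an observer gain $L$, put
\[
S=\int_0^he^{As}ds,\quad A_d=e^{Ah},\quad B_d=SB,\quad L_d=SL.
\]
The matrix $A_d$ is rounded with gain $\Lambda^2$, and $B_d,L_d,C,K$ with gain $\Lambda$. The observer state $\chi_k$ is rounded with gain $\Lambda_k$, and $y_k$ with gain $\Lambda\Lambda_k$. As in \cite{NNLA}, decryption is exact, so the encrypted controller computes
\begin{equation}
\begin{aligned}
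\chi_{k+1}&=\bar A_d\bar\chi_k+\bar B_du_k+\bar L_d(\bar y_k-\bar C\bar\chi_k),\\
u(t)&=u_k=\bar K\bar\chi_k,\qquad t\in[t_k,t_{k+1}).
\end{aligned}\label{ctrl}
\end{equation}

\section{The Encrypted Closed-loop System}

\subsection{Linear sampled-data system formulation}
Between samples, \cite{NNLA} interpolates \eqref{ctrl} by the virtual dynamics
\[
\dot\chi=A_v\chi+B_vu_k+L_v(\bar y_k-\bar C\bar\chi_k)+D\tilde\chi_k .
\]
Here $e^{A_vh}=\bar A_d$, and
\[
[\,B_v\ \ L_v\ \ D\,]=\Big(\int_0^he^{A_vs}ds\Big)^{-1}[\,\bar B_d\ \ \bar L_d\ \ \bar A_d\,].
\]
The existence of these matrices is part of the model. Integration over one period returns \eqref{ctrl}, whatever the values of $\tilde\chi_k$ and $\tilde y_k$. With $e=x-\chi$ and $z=(e,\chi)$, the closed loop on $[t_k,t_{k+1})$ is
\begin{equation}
\dot z=(\Ac+\Delta\Ac)z+(\Ac_c+\Delta\Ac_c)z_k+\eta_k, \label{loop}
\end{equation}
which is \cite[(18)]{NNLA}. Writing $\Delta A=A_v-A$, $\Delta B=B_v-B$ and $\Delta L=L_v-L$, we have $\eta_k=\Mc\,(\tilde\chi_k,\tilde y_k)$ and
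\begin{gather*}
\Ac=\begin{bmatrix}A&0\\0&A\end{bmatrix},\qquad
\Ac_c=\begin{bmatrix}-LC&0\\LC&BK\end{bmatrix},\\
\Delta\Ac=\begin{bmatrix}0&-\Delta A\\0&\Delta A\end{bmatrix},\\
\Delta\Ac_c=\begin{bmatrix}-\Delta LC&L_v\tilde C-\Delta B\bar K\\ \Delta LC&\Delta B\bar K+B\tilde K-L_v\tilde C\end{bmatrix},\\
\Mc=\begin{bmatrix}L_v\bar C-\Delta B\bar K-D&-L_v\\ B_v\bar K-L_v\bar C+D&L_v\end{bmatrix}.
\end{gather*}
Fix $\Mc_U\ge\|\Mc\|$. By \eqref{round}, there is a constant $c_0$ such that
\begin{equation}
\|\eta_k\|\le\bar\eta_k:=\frac{\Mc_U}{\Lambda_k}\Big(\frac{\sqrt n}{2}+\frac{\sqrt r}{2\Lambda}\Big),\quad
\|\eta_k\|\le c_0\|z_k\|. \label{eta}
\end{equation}
Let $\Gamma$ be the matrix that sends $z_k$ to $z_{k+1}$ in \eqref{loop} when $\eta_k=0$. It describes one period of the plant under \eqref{ctrl} with rounded matrices and unrounded signals.

\subsection{Rounding as a constant input}
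The criterion uses the constants
\begin{gather*}
\gamma_A=\frac{n}{2\Lambda^2},\quad \gamma_B=\frac{\sqrt{mn}}{2\Lambda},\quad \gamma_L=\frac{\sqrt{nr}}{2\Lambda},\quad \alpha=\|S^{-1}\|,\\
\delta_A=\frac{\|e^{-Ah}\|\gamma_A}{h(1-\|e^{-Ah}\|\gamma_A)},\qquad
\beta=\frac{e^{\|A\|h}h^2\delta_A}{1-\delta_A},\\
\delta_B=\frac{\alpha(\gamma_B+\beta\|B\|)}{1-\alpha\beta},\qquad
\delta_L=\frac{\alpha(\gamma_L+\beta\|L\|)}{1-\alpha\beta},
\end{gather*}
and
\begin{align}
\varphi={}&2(\|K\|+\gamma_B)\delta_B+2(\|C\|+\gamma_L)\delta_L\nonumber\\
&+\gamma_B\|B\|+\sqrt2\,\gamma_L\|L\|. \label{phi}
\end{align}
As is implicit in \cite{NNLA}, $S$ is invertible and the denominators are positive. All that we need from the formulas for $\delta_A,\delta_B,\delta_L$ is that $\delta_B\ge\alpha\gamma_B$ and $\delta_L\ge\alpha\gamma_L$.

\begin{Lemma}\label{lem}
For every $z_0\in\Rbb^{2n}$ there is a constant vector $w$ with $\|w\|\le\varphi\|z_0\|$ such that the solution of
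\begin{equation}
\dot z=\Ac z+\Ac_cz_0+w,\qquad z(0)=z_0, \label{path}
\end{equation}
satisfies $z(h)=\Gamma z_0$.
\end{Lemma}
\textit{Proof:} This is shown in Appendix A.

\begin{Remark}
Lemma \ref{lem} holds for any choice of the logarithm $A_v$. It also avoids the identity $e^{A_vh}=e^{Ah}e^{(A_v-A)h}$ used in \cite[Appendix A]{NNLA}, which can fail when $A$ and $A_v$ do not commute.
\end{Remark}

\section{Stability Analysis}
We first reduce both stability statements to a property of $\Gamma$, and then state the criterion that guarantees this property.

\subsection{Contraction at the sampling instants}
For $P\succ0$, put $V(z)=z^\top Pz$ and $V_k=V(z_k)$. When $\Lambda_k$ is constant, write $\bar\eta=\bar\eta_k$, and for $\mu_3,\mu_4,\sigma>0$ define
\begin{gather*}
\rho=\frac{\mu_4\bar\eta^2+\sigma}{\mu_3},\qquad
\overline V_\rho=\max_{\|z\|^2\le\rho}V(z)=\lambda_{\max}(P)\rho,\\
\Omega_\rho=\{z:V(z)\le\overline V_\rho\}.
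\end{gather*}

\begin{Theorem}\label{thm:iss}
Suppose that $V(\Gamma z)<V(z)$ for all $z\ne0$.
\begin{itemize}
\item[1)] If $\Lambda_k\to\infty$, then \eqref{loop} is globally asymptotically stable. If $\sum_k\Lambda_k^{-2}<\infty$, then also $\int_0^\infty\|z\|^2dt<\infty$.
\item[2)] If $\Lambda_k$ is constant, there are $\mu_3,\mu_4>0$ such that, for every $\sigma>0$ and every solution, $z_j\in\Omega_\rho$ whenever $j\ge k$ and $t_j-t_k\ge(V_k-\overline V_\rho)/\sigma$.
\end{itemize}
\end{Theorem}

\textit{Proof:} On $[t_k,t_{k+1}]$, the state $z(t)$ is a linear function of $(z_k,\eta_k)$ whose coefficients depend continuously on $t-t_k$. By \eqref{eta}, $\|z(t)\|$ is therefore at most a fixed multiple of $\|z_k\|$, and it suffices to study the samples. By compactness of the unit sphere and the triangle inequality for the norm $\sqrt V$, there are $\kappa\in(0,1)$ and $g>0$ with $\sqrt{V_{k+1}}\le\kappa\sqrt{V_k}+g\|\eta_k\|$. Convexity of the square gives
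\begin{equation}
V_{k+1}\le\kappa V_k+h\mu_4\|\eta_k\|^2,\qquad \mu_4=\frac{g^2}{h(1-\kappa)}. \label{rec}
\end{equation}

1) Let $\epsilon>0$. Since $\bar\eta_k\to0$, there is $k_0$, independent of the solution, such that $V_{k+1}-\epsilon\le\kappa(V_k-\epsilon)$ for $k\ge k_0$. Thus $\limsup V_k\le\epsilon$, which proves convergence. By \eqref{rec} and the second bound in \eqref{eta}, $V_{k+1}$ is at most a fixed multiple of $V_k$. A small enough $V_0$ therefore gives $V_k\le\epsilon$ for $k\le k_0$, and hence for all $k$. This is Lyapunov stability. If $\sum_k\Lambda_k^{-2}<\infty$, summing \eqref{rec} gives $\sum_kV_k<\infty$.

2) With $\mu_3=(1-\kappa)\lambda_{\max}(P)/h$, inequality \eqref{rec} gives
\[
V_{k+1}-\overline V_\rho\le\kappa(V_k-\overline V_\rho)-h\sigma .
\]
So $V_k-\overline V_\rho$ falls by at least $h\sigma$ per step while it is positive, and stays nonpositive afterwards. \eop

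\subsection{The criterion for the closed-loop system}
With blocks of size $2n\times2n$, let
\begin{gather*}
E_1=[I\ \ 0\ \ 0],\quad E_2=[0\ \ I\ \ 0],\quad E_3=[0\ \ 0\ \ I],\\
\Phi_0=[\Ac\ \ \Ac_c\ \ 0],\qquad \Phi_3=[0\ \ \Ac_c\ \ \Ac],\\
\Phi_1=E_1-E_2,\qquad \Phi_2=E_1+E_2-2E_3,\\
\Phi_4=\begin{bmatrix}E_1\\E_2\end{bmatrix},\qquad \Phi_5=\begin{bmatrix}\Phi_0\\0\end{bmatrix}\in\Rbb^{4n\times6n}.
\end{gather*}
The unknowns are positive scalars $\varepsilon_1,\varepsilon_2,\epsilon_1,\epsilon_2$, positive definite matrices $P,R,\Psi$, symmetric matrices $U_1,U_4,F,H,W_1$, and arbitrary matrices $U_2,U_3,W_2,Q,N_1,N_2$. The size of $U_1$ is $4n\times4n$, that of $\Psi$ is $6n\times6n$, and that of $Q,N_1,N_2$ is $2n\times6n$. The others are $2n\times2n$. Define
\begin{align*}
\Ubf={}&\begin{bmatrix}U_1&\ast\\ [\,U_2\ \ U_3\,]&U_4\end{bmatrix},\\
\Xi_0={}&\Psi+\Ubf-\Phi_1^\top W_1\Phi_1-E_1^\top HE_1\\
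&+\He\{E_1^\top P\Phi_0-\Phi_1^\top W_2E_2+(E_1-E_3)^\top E_3\Ubf\}\\
&+\He\{\Phi_1^\top Q-\Phi_1^\top N_1-\Phi_2^\top N_2\},\\
\Xi_1={}&\He\{\Phi_0^\top(W_1\Phi_1+W_2E_2+HE_1)\}\\
&+E_2^\top FE_2+\Phi_0^\top R\Phi_0,\\
\Xi_2={}&\He\{\Phi_4^\top U_1\Phi_5+E_3^\top U_2\Phi_0-\Phi_3^\top Q\}-E_2^\top FE_2,\\
Y_1={}&(W_1\Phi_1+W_2E_2+HE_1)^\top+\Phi_0^\top R,\\
Y_2={}&[\,\Phi_4^\top U_1\ \ E_3^\top U_2\ \ {-Q^\top}],\qquad Y_0=E_1^\top P,\\
Y_{01}={}&Y_0+hY_1,\qquad Y_{02}=[\,Y_0\ \ hY_2\,].
\end{align*}

\begin{Theorem}[Theorem 3 of \cite{NNLA}, corrected]\label{thm:main}
Suppose that the unknowns can be chosen so that
\begin{gather}
\Ubf-E_2^\top HE_2\succeq0, \label{L0}\\
M_1:=\begin{bmatrix}\Xi_0+h\Xi_1+\varepsilon_1I&Y_{01}\\ \ast&-\epsilon_1I\end{bmatrix}\preceq0, \label{L1}\\
M_2:=hR-\epsilon_1I\preceq0, \label{L2}\\
M_3:=\begin{bmatrix}\Xi_0+h\Xi_2+\varepsilon_2I&\ast&\ast&\ast\\ hN_1&-hR&\ast&\ast\\ hN_2&0&-3hR&\ast\\ Y_{02}^\top&0&0&-\epsilon_2I\end{bmatrix}\preceq0, \label{L3}
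\end{gather}
and that $\Lambda$ satisfies
\begin{equation}
2\delta_A^2+\varphi^2\le\delta^2:=\min\Big\{\frac{\varepsilon_1}{2\epsilon_1},\frac{\varepsilon_2}{6\epsilon_2}\Big\}. \label{gain}
\end{equation}
Then $V(\Gamma z)<V(z)$ for all $z\neq0$, so Theorem \ref{thm:iss} applies. In particular:
\begin{itemize}
\item[1)] If $\sum_k\Lambda_k^{-2}<\infty$, then \eqref{loop} is globally asymptotically stable.
\item[2)] If $\Lambda_k$ is constant, there are $\mu_3,\mu_4,\sigma>0$ such that every solution meets $\Omega_\rho$ during $[t_k,t_{k+q})$, for an integer $q$ determined by $V_k$.
\end{itemize}
The same holds if \eqref{gain} is replaced by
\begin{equation}
\|\Delta\Ac\|^2+\|\Delta\Ac_c\|^2\le\delta^2. \label{gain2}
\end{equation}
\end{Theorem}
\textit{Proof:} This is shown in Appendix B.

\begin{Remark}\label{rem:corr}
We read the symbol $U$ in the printed $\Xi_0$ as $\Ubf$, and $q$ depends on $V_k$ as it does in \cite[Theorem 2]{NNLA}. Two formulas differ from the printed ones.

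(i) The printed $Y_1$ lacks $(W_2E_2+HE_1)^\top$, although these terms appear in $\Xi_1$ and in the coefficient of $\eta$ in \cite[Appendix B]{NNLA}. Without them the theorem is false, as Section \ref{sec:eval} shows.

(ii) In \cite[(27)]{NNLA}, the product $\|L\|\|\tilde C\|$ occurs twice in the first bound on $\|\Delta\Ac_c\|$, but only one copy is carried into $\varphi$. The printed coefficient of $\gamma_L\|L\|$ is thus $1$ where that calculation gives $2$. Formula \eqref{phi} needs only $\sqrt2$. The printed $\varphi$ need not bound $\|\Delta\Ac_c\|$. For instance, take scalars $h=1$, $A=B=K=0$, $C=2/(5\Lambda)$ and $L=\Lambda$, with $\Lambda$ a large integer. Then $\|\Delta\Ac_c\|=2\sqrt2/5$, while the printed $\varphi$ tends to $1/2$.

Whenever the bounds \cite[(26), (27)]{NNLA} do hold as printed, the printed condition on $\Lambda$ implies \eqref{gain2}, so Theorem \ref{thm:main} covers it. We make no claim for the coefficient $1$ in the remaining cases.
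\end{Remark}

\section{Evaluation of the Printed Statement}\label{sec:eval}
This section shows that the criterion fails with the printed block $Y_1=\Phi_1^\top W_1+\Phi_0^\top R$. We take $L=0$, so the coefficient in Remark \ref{rem:corr}(ii) plays no role. Let $h=1$, $C=[1\ \ 0]$, $\Lambda_k=k+1$, and
\begin{gather*}
A=\begin{bmatrix}-\theta&50\\0&-\theta\end{bmatrix},\qquad Z=\begin{bmatrix}0&0\\1/20&0\end{bmatrix},\\
G=(I+A/2)^{-1},\qquad B_0=-A+\nu(Z-G),\\
B=\begin{bmatrix}B_0&\begin{matrix}0\\3\Lambda\nu/20\end{matrix}\end{bmatrix},\qquad
K=\begin{bmatrix}1&0\\0&1\\-1/(3\Lambda)&0\end{bmatrix}.
\end{gather*}
We choose $\theta>0$ small, then $\nu>0$ small, and then the integer $\Lambda$ large. For large $\Lambda$, the virtual dynamics exists and the denominators in Section III are positive. Note that $BK=-A-\nu G$ and that the last row of $\bar K$ is zero.

\emph{The loop is unstable.} Here $\chi_{k+1}=(\bar A_d+\bar B_d\bar K)\bar\chi_k$, and as $\Lambda\to\infty$ this matrix tends to $I+\nu S(Z-G)$. At $\theta=0$ we have $S=G^{-1}$, and $S(Z-G)$ has eigenvalues $1/4$ and $-1$. So $\bar A_d+\bar B_d\bar K$ has an eigenvalue larger than $1$. Since $\tilde\chi_k$ is bounded, some solutions diverge.

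\emph{The condition on $\Lambda$ holds.} Take $\varepsilon_i=\nu/4$ and $\epsilon_i=1/\nu$, so that $\delta^2=\nu^2/24$. As $\Lambda\to\infty$, the numbers $\delta_A,\delta_B,\delta_L$ tend to zero, and $\varphi^2$ tends to $\lim\gamma_B^2\|B\|^2=27\nu^2/800<\delta^2$.

\emph{The printed LMIs hold.} Set $\Ubf,H,Q,N_1$ to zero, $R=I$ and $N_2=\Phi_2$. Then \eqref{L0} and \eqref{L2} hold. Take $P,W_1,W_2,F$ block diagonal, so that the other two LMIs split into an $e$-part and a $\chi$-part. In either part, write a vector as $\xi=(z,z_0,\phi)$, and put $d=\Phi_1\xi$, $c=\Phi_2\xi$, $f=\Phi_0\xi$ and
\[
p_0=2z^\top Pf-d^\top W_1d-2d^\top W_2z_0+\tfrac\nu4\|\xi\|^2 .
\]
By Schur complements, \eqref{L1} and \eqref{L3} hold for a small $\Psi\succ0$ if the following two forms are negative definite:
\begin{align*}
p_1={}&p_0+2f^\top(W_1d+W_2z_0)+z_0^\top Fz_0+\|f\|^2\\
&-2\|c\|^2+\nu\|Pz+W_1d+f\|^2,\\
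p_2={}&p_0-z_0^\top Fz_0-\tfrac53\|c\|^2+\nu\|Pz\|^2 .
\end{align*}

In the $e$-part, $f=Az$. Take $W_1=I$, $W_2=F=0$, and $P\succ0$ with $\He\{PA\}=-3\|A\|^2I$. Both forms are negative definite in $(z,d,c)$ at $\nu=0$, and hence for small $\nu$.

In the $\chi$-part, $f=Ad-\nu Gz_0$. Let $W\succ0$ solve $W-\He\{WA\}=I$; it stays bounded as $\theta\to0$. Take
\[
P=I,\quad W_1=\tfrac\theta\nu W,\quad W_2=A^\top,\quad F=\tfrac\nu2\He\{AG\}.
\]
Substitute $d=\nu d'/\sqrt\theta$ and $c=\sqrt\nu\,c'$, and let $\nu\to0$. Using $(2I+A)G=2I$ and $A^2=O(\theta)$, we find
\begin{align*}
p_0/\nu&\to\tfrac34\|z_0\|^2-2z_0^\top Gz_0-\|d'\|_W^2,\\
p_1/\nu&\to-\tfrac14\|z_0\|^2-\|d'\|^2-2\|c'\|^2+O(\sqrt\theta),\\
p_2/\nu&\to-\tfrac14\|z_0\|^2-\|d'\|_W^2-\tfrac53\|c'\|^2,
\end{align*}
where $O(\sqrt\theta)$ is a quadratic form with coefficients of that order. For small $\theta$ the last two limits are negative definite, and then so are $p_1,p_2$ for small $\nu$. All printed hypotheses therefore hold for an unstable loop.

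\section{Conclusions}
With the two corrections of Remark \ref{rem:corr}, the criterion of \cite{NNLA} certifies that the loop with rounded matrices contracts $V$ from one sample to the next. This can be read from the LMIs by substitution, and both stability statements follow from \eqref{rec}. That last step uses periodic sampling, and encryption noise and overflow lie outside the model.

\section*{Appendix}

\subsection{Proof of Lemma \ref{lem}}
Write $z_0=(e,\chi)$, $x=e+\chi$, and $\Gamma z_0=(x^+-\chi^+,\chi^+)$. The plant and \eqref{ctrl}, with unrounded signals, give
\begin{align*}
x^+&=A_dx+SB\bar K\chi,\\
\chi^+&=\bar A_d\chi+\bar B_d\bar K\chi+\bar L_d(Ce-\tilde C\chi)\\
&=A_d\chi+S(B\bar K\chi+LCe+v),
\end{align*}
where
\[
v=S^{-1}\big[\tilde A_d\chi+\tilde B_d\bar K\chi+\tilde L_d(Ce-\tilde C\chi)\big]-L\tilde C\chi .
\]
Thus $\Gamma z_0=e^{\Ac h}z_0+\operatorname{diag}(S,S)(\Ac_cz_0+w)$ with $w=(-v,\,v+B\tilde K\chi)$. This is the value at $h$ of the solution of \eqref{path}.

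By \eqref{round}, the norms of $\tilde A_d,\tilde B_d,\tilde L_d$ are at most $\gamma_A,\gamma_B,\gamma_L$, and $\|\tilde C\|\le\min\{\gamma_L,\|C\|\}$. Hence
\[
\|v\|\le\big[\alpha\big(\gamma_A+\gamma_B\|\bar K\|+\sqrt2\gamma_L\|C\|\big)+\gamma_L\|L\|\big]\|z_0\|.
\]
Moreover,
\begin{align*}
\|\tilde K\|&\le\min\{\|K\|,\gamma_B\}\le\tfrac13\|K\|+\tfrac23\gamma_B,\\
\gamma_A&\le2\min\{\gamma_B^2,\gamma_L^2\}\le\tfrac23\gamma_B^2+\tfrac43\gamma_L^2,
\end{align*}
so that $\gamma_A+\gamma_B\|\bar K\|\le\frac43(\gamma_B\|K\|+\gamma_B^2+\gamma_L^2)$. Since $\frac43<\sqrt2$,
\begin{align*}
\|w\|&\le\sqrt2\|v\|+\gamma_B\|B\|\|z_0\|\\
&\le\big[2\alpha\gamma_B(\|K\|+\gamma_B)+2\alpha\gamma_L(\|C\|+\gamma_L)\\
&\qquad+\gamma_B\|B\|+\sqrt2\gamma_L\|L\|\big]\|z_0\|\le\varphi\|z_0\|.
\end{align*}
\eop

\subsection{Proof of Theorem \ref{thm:main}}
Fix $z_0\ne0$. Under \eqref{gain}, let $z$ and $w$ be given by Lemma \ref{lem}. Under \eqref{gain2}, let $z$ solve \eqref{loop} from $z_0$ with $\eta_0=0$, and put $w=\Delta\Ac z+\Delta\Ac_cz_0$. In both cases $z$ is smooth on $[0,h]$, satisfies \eqref{path}, and ends at $\Gamma z_0$. For $0<t\le h$, put
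\begin{gather*}
\phi=\frac1t\int_0^tz\,ds,\qquad \hat w=\frac1t\int_0^tw\,ds,\qquad \xi=(z,z_0,\phi),\\
a=\Phi_1\xi/t,\qquad b=\Phi_2\xi/t .
\end{gather*}
These functions extend smoothly to $t=0$. We have $\hat w=w$ in the first case and $\hat w=\Delta\Ac\phi+\Delta\Ac_cz_0$ in the second, so in both
\begin{equation}
\|w\|^2\le\delta^2\|\xi\|^2,\qquad \|\hat w\|^2\le\delta^2\|\xi\|^2. \label{small}
\end{equation}
Equation \eqref{path}, its average over $[0,t]$, and the definition of $\phi$ give
\begin{equation}
\dot z=\Phi_0\xi+w,\qquad a=\Phi_3\xi+\hat w,\qquad t\dot\phi=z-\phi. \label{id}
\end{equation}

\emph{Substitution.} Let $\omega=(w,0,w,\hat w)$, and evaluate \eqref{L1}--\eqref{L3} on
\[
v_1=(\xi,w),\qquad v_2=w,\qquad v_3=(\xi,a,b,w,\omega).
\]
This gives
\[
J:=\frac{h-t}{h}\big(v_1^\top M_1v_1+v_2^\top M_2v_2\big)+\frac th\,v_3^\top M_3v_3\le0 .
\]
Multiplying out the blocks,
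\begin{align*}
J={}&J_0+\xi^\top\Xi_0\xi+2\xi^\top Y_0w\\
&+(h-t)\big(\xi^\top\Xi_1\xi+2\xi^\top Y_1w+\|w\|_R^2\big)\\
&+t\big(\xi^\top\Xi_2\xi+2\xi^\top Y_2\omega+2a^\top N_1\xi+2b^\top N_2\xi\big)\\
&-t\big(\|a\|_R^2+3\|b\|_R^2\big),
\end{align*}
where
\begin{align*}
J_0={}&\frac{h-t}{h}\big(\varepsilon_1\|\xi\|^2-2\epsilon_1\|w\|^2\big)\\
&+\frac th\big(\varepsilon_2\|\xi\|^2-3\epsilon_2\|w\|^2-\epsilon_2\|\hat w\|^2\big)
\end{align*}
is nonnegative by \eqref{small}. The difference $J-J_0$ is linear in the matrix unknowns. By \eqref{id}, their contributions are as follows, where a prime denotes $d/dt$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|l}
\hline
Unknown & Contribution to $J$\\
\hline
$\Psi$ & $\xi^\top\Psi\xi$\\
$P$ & $[z^\top Pz]'$\\
$\Ubf$ & $\xi^\top\Ubf\xi+2\xi^\top\Ubf\,(t\dot z,\,0,\,z-\phi)=[t\,\xi^\top\Ubf\xi]'$\\
$H$ & $[(h-t)z^\top Hz]'$\\
$W_1$ & $[(h-t)(z-z_0)^\top W_1(z-z_0)]'$\\
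$W_2$ & $[2(h-t)(z-z_0)^\top W_2z_0]'$\\
$F$ & $[t(h-t)z_0^\top Fz_0]'$\\
$N_1$ & $2(ta-\Phi_1\xi)^\top N_1\xi=0$\\
$N_2$ & $2(tb-\Phi_2\xi)^\top N_2\xi=0$\\
$Q$ & $2t(a-\Phi_3\xi-\hat w)^\top Q\xi=0$\\
$R$ & $(h-t)\|\dot z\|_R^2-t(\|a\|_R^2+3\|b\|_R^2)$\\
\hline
\end{tabular}
\end{center}
The bracketed expressions are terms of the functional used in \cite{NNLA}.

\emph{Integration.} On $[0,t]$, the functions $1$ and $2s/t-1$ are orthogonal, with squared norms $t$ and $t/3$. The integrals of $\dot z(s)$ against them are $ta$ and, by parts, $tb$. Bessel's inequality gives
\[
t\big(\|a\|_R^2+3\|b\|_R^2\big)\le\int_0^t\|\dot z\|_R^2\,ds .
\]
The integral of the right side over $[0,h]$ is $\int_0^h(h-t)\|\dot z\|_R^2\,dt$, so row $R$ has a nonnegative integral. Rows $W_1$, $W_2$ and $F$ integrate to zero. Since $z_0=E_2\xi(h)$, integrating $J\le0$ leaves
\begin{align*}
0\ge{}&V(\Gamma z_0)-V(z_0)+\int_0^h\xi^\top\Psi\xi\,dt\\
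&+h\,\xi(h)^\top\big(\Ubf-E_2^\top HE_2\big)\xi(h).
\end{align*}
The last term is nonnegative by \eqref{L0}, and the integral is positive because $\|\xi\|\ge\|z_0\|>0$. Hence $V(\Gamma z_0)<V(z_0)$, and Theorem \ref{thm:iss} gives both statements. \eop

\end{document}
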